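\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{Size-Free Differential Privacy of Network Parameters from a Volume Growth Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when randomizing the inputs of a graph filter can protect its graph shift operator (GSO) from system identification. Existing differential privacy (DP) guarantees of this kind deteriorate with the number of nodes $n$ and the number of samples $T$. We show that the answer is governed by the volume growth of the public graph of candidate edges. Suppose that balls of radius $r$ contain at most $e^{\phi(r)}$ nodes, where $\sum_r\phi(r)/r^2<\infty$. Then, for every analytic and invertible filter, a random mixing of the inputs, drawn without knowledge of the GSO, gives privacy and per-node error independent of both $n$ and $T$. For small edge changes $\Delta$, the mean square error is $O(\Delta^2/\epsilon^2)$, which is optimal even among mechanisms that know the GSO. If balls grow exponentially, there is a diffusion filter with bounded condition number whose privacy loss diverges for every full-rank input distribution. For couplings that decay as the $p$-th power of distance in $D$ dimensions, the same transition occurs at $p=D$.
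\end{abstract}

\noindent\textbf{Keywords:} Graph Filters, Differential Privacy (DP), System Identification, Volume Growth

\section{Introduction}
System identification recovers the parameters of a system from its responses to excitations \cite{ljung}. Whoever publishes such responses may therefore disclose the parameters. We study this disclosure for graph filters,
\begin{align}
\bm y_t=H(S)\bm u_t,\qquad t=1,\dots,T,
\end{align}
where $\bm u_t,\bm y_t\in\R^n$ are the nodal inputs and outputs, and the graph shift operator (GSO) $S$ is secret. Our running example is the diffusion filter $H(S)=(I-S)^{-1}$.

\subsection{Network Privacy from Graph Signals}
The GSO can often be inferred even when the inputs are not observed \cite{segarra}. Differential privacy limits every such inference.

\begin{definition}[$(\epsilon,\delta)$-DP \cite{dr}]
For random elements $A,B$, write $A\preceq_{\epsilon,\delta}B$ if $\Pr[A\in\mathcal A]\le e^\epsilon\Pr[B\in\mathcal A]+\delta$ for all measurable $\mathcal A$. A release $Y(S)$ is $(\epsilon,\delta)$-DP with respect to $S$ if $Y(S)\preceq_{\epsilon,\delta}Y(S')$ for all ordered adjacent pairs $S,S'$.
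\end{definition}

Campbell et al.\ \cite{source} asked whether DP inputs can protect $S$ when the filter is left untouched. For Gaussian inputs they bounded $\epsilon$ through the spectra of the filter and of the noise covariance. Their bound carries a factor $nT$. The approach has been extended to AC power flow \cite{ac1,ac2}, and the bound in \cite{ac2} carries a factor $T\sqrt n$. Other methods add noise that grows with the record length \cite{bottegal}, or use knowledge of the secret to change the system through parameter noise \cite{fioretto,wu} or feedback \cite{li}.

We ask when input randomization can protect arbitrarily large networks for arbitrarily long. There are three main results.
\begin{itemize}
\item Under a condition slightly stronger than subexponential volume growth, it can, at the optimal order of error (Theorem \ref{th:main}). With a larger but still size-free $\epsilon$, entire edges can be hidden (Corollary \ref{cor:large}).
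\item Under exponential growth, no full-rank input distribution protects the diffusion filter, once the allowed coupling is strong enough (Theorem \ref{th:exp}). This holds for every noise level.
\item For long-range couplings in $D$ dimensions, the threshold is the decay exponent $p=D$ (Theorem \ref{th:long}).
\end{itemize}
To the best of our knowledge, these are the first input-only guarantees for a GSO that are uniform in $n$ and $T$.

Random matrix multiplication is a known privacy tool \cite{blocki}. The difficulty here is that a changed edge acts on the noise as well as on the signal, and so spreads along the couplings that the noise introduces. We use a cascade of random matrices, each of which hides what the previous one leaves exposed. Its convergence proof borrows the quadratic iteration of Kolmogorov--Arnold--Moser theory \cite{moser}, and our growth condition is the analogue of the Brjuno--R\"ussmann condition in that theory \cite{brjuno,russmann}. The converse results use a correlation test in the spirit of tracing attacks \cite{tracing}.

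\subsubsection{Application domain}
In the synthetic power system data of \cite{source,ac1,ac2}, private loads are passed through the true network, so that the released states obey its physics. Our mechanism keeps this feature, and whoever generates the inputs need not know the network. An infrastructure with bounded node density and bounded line length has polynomial growth, so it lies on the positive side. Small-world networks lie on the negative side. Section \ref{sec:eval} treats the DC power flow model separately.

\section{Problem Formulation}
As in \cite{sealfon}, a connected \emph{host graph} $\mathcal G$ on $n$ nodes is public, and its nonnegative edge weights are secret. A zero weight means that the edge is absent. Let $d$ be the hop distance in $\mathcal G$, let $B(o,r)$ be the closed ball around $o$, and let $V(r)=\max_o|B(o,r)|$. We write $\|\cdot\|$ for the spectral norm and $e_v$ for the coordinate vectors.

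The GSO $S$ is the weighted adjacency matrix or Laplacian. It is \emph{admissible} if its spectrum lies in a public compact interval $J$. Following \cite{source}, two admissible GSOs are \emph{adjacent} if they differ in at most one edge and $\|S-S'\|\le\Delta$.

\begin{definition}
The filter $H(S)=h(S)$ is \emph{regular} if $h$ is analytic near $J$, and is real and nonzero on $J$. The host has \emph{moderate growth} with profile $\phi$ if $\phi\ge0$ is nondecreasing and
\begin{align}
V(r)\le e^{\phi(r)}\quad(r\ge1),\qquad \sum_{j\ge0}2^{-j}\phi(2^j)<\infty. \label{eq:growth}
\end{align}
\end{definition}

The sum in \eqref{eq:growth} converges exactly when $\sum_r\phi(r)/r^2$ does. The condition allows polynomial growth, growth $\exp(r^a)$ with $a<1$, and even growth $\exp(r/\ln^2r)$. Our constants depend on the host only through $\phi$.

Regular filters include heat kernels, Laplacian resolvents $(gI+S)^{-1}$ with $g>0$, and polynomials without zeros on $J$. By \emph{the diffusion filter} we mean $(I-S)^{-1}$, with $S$ the adjacency matrix, $J=[-\rho,\rho]$ and $0<\rho<1$.

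Let $\tilde U\in\R^{n\times T}$ collect the inputs, which may already be DP. We normalize them so that $\E\tilde U_{vt}^2\le1$. A \emph{mixer} is a secret random invertible matrix $M$, drawn once and independently of $\tilde U$. The laws of $M$ and $\tilde U$ do not depend on $S$. We feed $\hat U=M\tilde U$ to the true filter and release $\hat Y=H(S)\hat U$. Any DP guarantee for the inputs survives by post-processing. The added error is
\begin{align*}
\MSE=\sup_{S,v,t}\ \E\big(\hat Y_{vt}-[H(S)\tilde U]_{vt}\big)^2 .
\end{align*}

For an ordered adjacent pair put $R=H(S')^{-1}H(S)$. For any law of $\hat U$, the release is $(\epsilon,\delta)$-DP exactly when
\begin{align}
R\hat U\preceq_{\epsilon,\delta}\hat U\quad\text{for all such }R. \label{eq:goal}
\end{align}
For a mixer it suffices that $RM\preceq_{\epsilon,\delta}M$. This condition does not involve $T$, and it gives privacy even if $\tilde U$ is published.

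Our converse results allow any law of $\hat U$ that does not depend on $S$ and is \emph{full-rank}, meaning that $\operatorname{rank}\hat U=n$ almost surely. Some such condition is needed, since $\hat U=0$ is private. It holds whenever $T\ge n$ and $\hat U$ has a density, and mixers preserve it.

Throughout, $L=\ln(e/\delta)$, and the constants $c,C>0$ may change from line to line.

\section{Analysis}
We take the mixer to be an infinite product
\begin{align}
M=(I+W_0)(I+W_1)(I+W_2)\cdots. \label{eq:mixer}
\end{align}
The following lemma pushes a perturbation $I+X$ through this product. Layer $j$ absorbs the part $\Pi_jX$ and passes a residual to the next layer.

\begin{lemma}\label{lem:cascade}
Let the $W_j$ be independent, with $\|W_j\|\le w_j<1$ and $\sum_jw_j<\infty$. Let $\Pi_j$ be linear maps, and let $\mathcal X_j$ be sets of matrices with $\sup_{X\in\mathcal X_j}\|X\|\to0$. Suppose that for every $X\in\mathcal X_j$:
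\begin{enumerate}
\item[(a)] $W_j+\Pi_jX\preceq_{\epsilon_j,\delta_j}W_j$;
\item[(b)] for every value of $W_j$, the following matrix exists and lies in $\mathcal X_{j+1}$:
\begin{align*}
X^+=(I+W_j+\Pi_jX)^{-1}(X-\Pi_jX+XW_j).
\end{align*}
\end{enumerate}
Then $M$ is invertible, and $(I+X)M\preceq_{\sum\epsilon_j,\sum\delta_j}M$ for all $X\in\mathcal X_0$.

If the entries of each $W_j$ are also centered and uncorrelated, with variances summing to at most $\nu_j$ in each row, then $\MSE\le\sup_S\|H(S)\|^2(e^{\sum\nu_j}-1)$.
\end{lemma}

\begin{proof}
The bounds on $w_j$ make \eqref{eq:mixer} converge to an invertible matrix. Put $X_0=X$, $X_{j+1}=X_j^+$ and $W_j'=W_j+\Pi_jX_j$. Then
\begin{align*}
(I+X_j)(I+W_j)=(I+W_j')(I+X_{j+1}).
\end{align*}
Since $X_j\to0$, telescoping gives $(I+X)M=(I+W_0')(I+W_1')\cdots$. It is thus enough to compare the sequences $(W_j')$ and $(W_j)$.

The prefix $W_0',\dots,W_{j-1}'$ determines $W_0,\dots,W_{j-1}$ and $X_j$ recursively, and it is independent of $W_j$. Let $P_j'$ be the conditional law of $W_j'$ given this prefix, and let $P_j$ be the law of $W_j$. By (a), the measure $\min(P_j',e^{\epsilon_j}P_j)$ has mass at least $1-\delta_j$. Composing finitely many of these kernels gives a measure of mass at least $1-\sum\delta_j$. It lies below the law of the primed prefix, and below $e^{\sum\epsilon_j}$ times the law of the unprimed prefix. This proves the comparison for events involving finitely many layers. Such events approximate any event under both laws simultaneously.

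For the error, fix an input column $\bm u$ and an integer $k$. Put $\bm r_j=(I+W_j)\cdots(I+W_k)\bm u-\bm u$ and $\bm r_{k+1}=0$. Then $\E[\bm r_j\mid\bm u]=0$ and
\begin{align*}
\bm r_j=\bm r_{j+1}+W_j(\bm u+\bm r_{j+1}).
\end{align*}
By downward induction, $\E\bm r_j\bm r_j^\top$ is diagonal, and its largest entry $c_j$ satisfies $1+c_j\le(1+\nu_j)(1+c_{j+1})$. Let $k\to\infty$ by dominated convergence, and apply $H(S)$.
\end{proof}

\subsection{Networks of Moderate Growth}
\begin{theorem}\label{th:main}
Let the filter be regular and let the host satisfy \eqref{eq:growth}. There are $c,C>0$, depending only on $h,J,\phi$, with the following property. For $0<\epsilon\le1$, $0<\delta<1$ and $0<\Delta\le c\epsilon/L$, there is a mixer such that, for every $T$ and every input, the release is $(\epsilon,\delta)$-DP with respect to $S$ and
\begin{align*}
\MSE\le C\Delta^2/\epsilon^2 .
\end{align*}
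\end{theorem}

We first fix two norms. For $\mu\ge0$, consider the weighted entries $|A_{uv}|e^{\mu d(u,v)}$. Let $|A|_\mu$ be their total sum, and let $\|A\|_\mu$ be their largest row or column sum. The norm $\|\cdot\|_\mu$ is submultiplicative, and
\begin{align*}
\|A\|\le\|A\|_\mu\le|A|_\mu,\qquad |AXB|_\mu\le\|A\|_\mu|X|_\mu\|B\|_\mu .
\end{align*}
Let $Z(t)=\max_u\sum_ve^{-td(u,v)}$. Since $V(ir)\le V(r)^i$, the choice $t=(\phi(r)+1)/r$ gives
\begin{align}
Z(t)\le\sum_{i\ge0}V((i+1)r)e^{-tir}\le2e^{\phi(r)}. \label{eq:Z}
\end{align}
As $\phi(r)=o(r)$, every $Z(t)$ with $t>0$ is bounded in terms of $t$ and $\phi$.

\begin{lemma}\label{lem:local}
There are $\mu,\kappa>0$, depending only on $h,J,\phi$, such that $\|H(S)\|_0\le\kappa$ and the following holds. If adjacent $S,S'$ differ in an edge at $o$, then $X=R-I$ satisfies
\begin{align}
\sum_{u,v}|X_{uv}|e^{2\mu(d(u,o)+d(o,v))}\le\kappa\Delta. \label{eq:local}
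\end{align}
In particular, $|X|_\mu\le\kappa\Delta$.
\end{lemma}

\begin{proof}
We use the decay argument of \cite{benzi}. Suppose $f$ is analytic and bounded by $K$ in the Bernstein ellipse of parameter $\varrho>1$ around $J$. Then $f$ is within $2K\varrho^{-k}/(\varrho-1)$ on $J$ of a polynomial of degree at most $k$ \cite[Thm.~8.2]{trefethen}. A polynomial in $S$ of degree less than $d(u,v)$ has zero $(u,v)$ entry. Hence $|f(S)_{uv}|\le CK\varrho^{-d(u,v)}$. With $\mu=\frac13\ln\varrho$, this gives $\|f(S)\|_{2\mu}\le CKZ(\mu)$.

Choose $\varrho$ so that $h$ is analytic and nonzero on and inside a strictly larger ellipse. The bound applies to $h$, to $1/h$, and uniformly to $(z-\cdot)^{-1}$ for $z$ on the larger ellipse. Integrating over that ellipse gives
\begin{align*}
X=\frac1{2\pi i}\oint h(z)\,H(S')^{-1}(zI-S)^{-1}(S-S')(zI-S')^{-1}\,dz .
\end{align*}
The matrix $S-S'$ has at most four nonzero entries. Each has size at most $\Delta$ and has both indices in $B(o,1)$. This proves \eqref{eq:local}.
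\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Construction.} Put $r_j=2^{j+k}$ and $t_j=(\phi(r_j)+1)/r_j$. By \eqref{eq:growth}, we can fix $k$ so that $\sum_jt_j\le\mu$. Put $\mu_0=\mu$, $\mu_{j+1}=\mu_j-t_j\ge0$ and $\epsilon_j=2^{-j-1}\epsilon$. Starting from $x_0=\kappa\Delta$, define
\begin{align}
w_j=2e^{\phi(r_j)}Lx_j/\epsilon_j,\qquad x_{j+1}=2w_jx_j. \label{eq:rec}
\end{align}
Let the $\xi_{juv}$ be independent, with the truncated Laplace density \cite{geng} proportional to $e^{-|\xi|}$ on $[-L,L]$. Set
\begin{align*}
[W_j]_{uv}=(x_j/\epsilon_j)\,e^{-\mu_jd(u,v)}\,\xi_{juv}.
\end{align*}
By \eqref{eq:Z}, $\|W_j\|_{\mu_{j+1}}\le w_j$. We apply Lemma \ref{lem:cascade} with $\Pi_jX=X$ and $\mathcal X_j=\{X:|X|_{\mu_j}\le x_j\}$. By Lemma \ref{lem:local}, $\mathcal X_0$ contains every $R-I$.

\emph{Convergence.} Put
\begin{align*}
K_j=2^{j+3}e^{\phi(r_j)},\qquad \beta_j=\sum_{i\ge j}2^{j-i-1}\ln K_i,\qquad \theta_j=e^{\beta_j}Lx_j/\epsilon .
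\end{align*}
The $\beta_j$ are finite by \eqref{eq:growth}. They satisfy $2\beta_j=\ln K_j+\beta_{j+1}$, and $\beta_j\ge\ln K_j$ because $K_j$ increases. Since $2w_j=K_jLx_j/\epsilon$, the recursion \eqref{eq:rec} gives
\begin{align*}
\theta_{j+1}=\theta_j^2,\qquad 2w_j\le\theta_j=\theta_0^{2^j}.
\end{align*}
Take $c=1/(2\kappa e^{\beta_0})$, so that $\theta_0\le1/2$. Then $x_j\le w_j\le1/4$ and $\sum_jw_j<\infty$.

\emph{Condition (a).} Adding $X\in\mathcal X_j$ to $W_j$ shifts the array $(\xi_{juv})_{u,v}$ by a vector of $\ell_1$ norm at most $\epsilon_j$. Inside the cube $[-L,L]^{n\times n}$, the shifted density is at most $e^{\epsilon_j}$ times the original one. Within distance $1$ of $\pm L$, the scalar density is at most $e^{1-L}=\delta$. A union bound shows that the shifted array leaves the cube with probability at most $\epsilon_j\delta$. So (a) holds with $\delta_j=\epsilon_j\delta$, and $\sum_j\delta_j\le\delta$.

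\emph{Condition (b).} Here $X^+=(I+W_j+X)^{-1}XW_j$, and $\|W_j+X\|_{\mu_{j+1}}\le1/2$. Therefore $|X^+|_{\mu_{j+1}}\le2x_jw_j=x_{j+1}$.

\emph{Error.} We have $\E\xi_{juv}^2\le2$ and $2\mu_j\ge t_j$. So the variances in a row of $W_j$ sum to at most $2(x_j/\epsilon_j)^2Z(t_j)\le2(w_j/L)^2=:\nu_j$. Hence
\begin{align*}
\sum_j\nu_j\le\theta_0^2/L^2=(\kappa e^{\beta_0}\Delta/\epsilon)^2\le1/4,
\end{align*}
and Lemma \ref{lem:cascade} finishes the proof.
\end{proof}

Each layer squares the normalized residual $\theta_j$ and gives up an amount $t_j$ of spatial decay. Condition \eqref{eq:growth} makes these losses summable. Only $O(\log b)$ layers affect $M$ to $b$ bits of precision, although the guarantee is stated for the exact product. One more layer removes the restriction to small $\Delta$.

\begin{corollary}\label{cor:large}
Let the filter be regular and let the host satisfy \eqref{eq:growth}. For all $\Delta,\eta>0$ and $0<\delta<1$, some mixer gives $(\epsilon,\delta)$-DP and $\MSE\le\eta$, with a finite $\epsilon$ that depends only on $h,J,\phi,\Delta,\delta,\eta$.
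\end{corollary}

\begin{proof}
Put $A=2(1+\kappa\Delta)$, and let $0<\zeta\le1/A$ be small. For each node $o$, consider the matrices $X=R-I$ that arise from edges at $o$. By \eqref{eq:local}, truncating and rounding them gives a set $\mathcal N_o$ of at most $N$ matrices supported on $B(o,r)\times B(o,r)$. In the norm $|\cdot|_\mu$, each $X$ is within $\zeta$ of a member, and each member is within $\zeta$ of some $X$. The numbers $r,N$ depend only on $h,J,\phi,\Delta,\zeta$. Since $R^{-1}$ arises from the reversed pair, $\|R^{\pm1}\|_\mu\le A/2$. Thus $\|(I+E)^{\pm1}\|_\mu\le A$ for $E\in\mathcal N_o$.

Mark each node independently with probability $\pi$, and give each marked node $o$ a uniform label $E_o\in\mathcal N_o$. Let $F=I+\sum E_o$, where the sum is over marks with no other mark within distance $2r$. The blocks are disjoint, so $\|F^{\pm1}\|_\mu\le A$. Let $M$ be an independent copy of the cascade above, with parameters $(1,\delta/2)$ and $x_0=A^2\zeta$. This is allowed when $\zeta$ is small. The mixer is $FM$.

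Fix $X$ arising at $o$, with approximant $E\in\mathcal N_o$. If $\pi e^{\phi(2r)}\le\delta/2$, then $B(o,2r)$ has no mark with probability at least $1-\delta/2$. On this event, marking $o$ with label $E$ changes $F$ to $F+E$. This operation on configurations is injective, and it multiplies probabilities by at least $\pi/N$. Moreover $EF=E$, so
\begin{align*}
RF=(F+E)(I+X'),\qquad X'=(F+E)^{-1}(X-E)F,\qquad |X'|_\mu\le x_0 .
\end{align*}
Given the configuration, $(I+X')M\preceq_{1,\delta/2}M$. Summing over configurations gives $RFM\preceq_{\epsilon,\delta}FM$ with $\epsilon=1+\ln(N/\pi)$.

A row of $F-I$ has $\ell_1$ norm at most $A+1$, and is nonzero with probability at most $\pi e^{\phi(r)}$. Since $\|H(S)\|_0\le\kappa$, Minkowski's inequality gives $\MSE\le C(x_0^2+A^2\pi e^{\phi(r)})$. Choose $\zeta$ small, and then $\pi$ small.
\end{proof}

\subsection{Networks of Exponential Growth}
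\begin{theorem}\label{th:exp}
Consider the diffusion filter on any host. Let $0<q<1$ satisfy $2q/(1+q^2)+\Delta\le\rho$. If a full-rank input law gives $(\epsilon,\delta)$-DP with $\delta\le1/8$, then for every integer $r\ge1$,
\begin{align}
e^\epsilon\ge\frac{\Delta\,q^{2r}\sqrt{V(r)}}{900\,r}. \label{eq:exp}
\end{align}
\end{theorem}

Suppose a class of hosts has $V(r)\ge e^{\beta r}$ for some $\beta>0$ and arbitrarily large $r$. Take $q=e^{-\beta/8}$ and fix $\rho$ with $2q/(1+q^2)<\rho<1$. Then $\epsilon\ge\beta r/4-O(\ln r)$ for every small fixed $\Delta$, and hence for every fixed $\Delta>0$. For hosts of diameter $O(\ln n)$, this gives $\epsilon=\Omega(\ln n)$.

All our full-rank converses use one test. Take disjoint node pairs $(a_i,b_i)$, $i=1,\dots,m$, and put $f_i=e_{a_i}-e_{b_i}$. Given $j$, a sign vector $\sigma=(\sigma_i)_{i\ne j}$ \emph{selects} $a_i$ if $\sigma_i=1$, and $b_i$ otherwise. Let $\bm1_\sigma$ be the indicator vector of the selected nodes.

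\begin{lemma}\label{lem:attack}
Let $0<s\le1$. Suppose that for each $j$ there are a vector $g_j$ and a number $s_j\ge s$ such that, for every $\sigma$, some ordered adjacent pair has
\begin{align}
f_i^\top R=f_i^\top\quad(i\ne j),\qquad f_j^\top R=g_j^\top-s_j\bm1_\sigma^\top. \label{eq:switch}
\end{align}
If a full-rank input law gives $(\epsilon,\delta)$-DP with $\delta\le1/8$, then $e^\epsilon\ge sm/300$.
\end{lemma}

\begin{proof}
We may assume $sm>300$. Put $k=16/s$, so that $16\le k<m-1$. The vectors $z_i=\hat U^\top f_i$ are linearly independent. Let $A=\sum_iz_iz_i^\top$ and $A_j=A-z_jz_j^\top$. Define $\lambda,\lambda_j>0$ by
\begin{align*}
\operatorname{tr}A(A+\lambda I)^{-1}=k+1,\qquad \operatorname{tr}A_j(A_j+\lambda_jI)^{-1}=k .
\end{align*}
Eigenvalue interlacing gives $\operatorname{tr}A_j(A_j+\lambda I)^{-1}\ge k$, so $\lambda_j\ge\lambda$. Put $Q_j=(A_j+\lambda_jI)^{-1}$ and $\ell_j=z_j^\top Q_jz_j$. The Sherman--Morrison formula gives
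\begin{align}
\sum_j\frac{\ell_j}{1+\ell_j}=\sum_jz_j^\top(A+\lambda_jI)^{-1}z_j\le k+1. \label{eq:lev}
\end{align}

Draw $j$ and $\sigma$ uniformly and independently of $\hat U$. Put $z_\sigma=\sum_{i\ne j}\sigma_iz_i$, and use the statistic
\begin{align*}
F_{j,\sigma}(\hat U)=-z_j^\top Q_jz_\sigma .
\end{align*}
Its second moment over $\sigma$ is $z_j^\top Q_jA_jQ_jz_j\le\ell_j$. Since $\min(1,\ell)\le2\ell/(1+\ell)$, Markov's inequality and \eqref{eq:lev} give
\begin{align*}
\Pr[F_{j,\sigma}(\hat U)\ge1]\le2(k+1)/m\le34/(sm).
\end{align*}

Now replace $\hat U$ by $R\hat U$, with $R$ as in \eqref{eq:switch}. This leaves $Q_j$ and $z_\sigma$ unchanged. The vector $\bm1_\sigma-\frac12\sum_{i\ne j}\sigma_if_i$ does not depend on $\sigma$. Hence
\begin{align*}
F_{j,\sigma}(R\hat U)=\Lambda(\sigma)+\tfrac12s_j\,\sigma^\top P\sigma,\qquad P=(z_i^\top Q_jz_l)_{i,l\ne j},
\end{align*}
where $\Lambda$ is a linear form. The eigenvalues of $P$ lie in $[0,1]$ and sum to $k$. So $\sigma^\top P\sigma$ has mean $k$ and variance at most $2k$. By Chebyshev's inequality, it is at least $k/2$ with probability at least $1/2$. This event is invariant under $\sigma\mapsto-\sigma$, so $\Lambda(\sigma)\ge0$ on at least half of it. Thus $\Pr[F_{j,\sigma}(R\hat U)\ge1]\ge1/4$.

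Averaging \eqref{eq:goal} over $j$ and $\sigma$ gives $1/4\le34e^\epsilon/(sm)+1/8$.
\end{proof}

For the diffusion filter we obtain \eqref{eq:switch} as follows. Let $o$ be a host neighbor of $a_j$ that belongs to no pair. Let $S'$ add weight $\Delta$ to the edge $\{o,a_j\}$ of $S$. Then $R=I-\Delta(e_oe_{a_j}^\top+e_{a_j}e_o^\top)H(S)$. So \eqref{eq:switch} holds with $s_j=\Delta\gamma_j$ if, for every $\sigma$, we can choose $S$ with $\|S\|\le\rho-\Delta$ and
\begin{align}
H(S)e_o=\bar g_j+\gamma_j\bm1_\sigma, \label{eq:response}
\end{align}
where $\bar g_j$ and $\gamma_j$ do not depend on $\sigma$.

\begin{proof}[Proof of Theorem \ref{th:exp}]
We may assume $V(r)\ge16r^2$. Take a breadth-first tree of a largest ball of radius $r$, with level sizes $n_0=1,n_1,\dots,n_r$. Some level has at least $V(r)/(2r)$ nodes, so some $l$ has $n_l-n_{l-1}\ge V(r)/(4r^2)$. Pair up siblings on level $l$, leaving at most one child of each parent unpaired. This gives $m\ge V(r)/(8r^2)\ge2$ pairs.

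Fix $j$ and $\sigma$, and let $o$ be the parent of $a_j$. Take the union of the tree paths from $o$ to the selected nodes, and root it at $o$. Its leaves are the selected nodes, and every depth $|v|$ is at most $2r$. Changing $\sigma$ only replaces leaves by their siblings.

Give a leaf $v$ the mass $N_v=q^{-2|v|}$. Give an internal node, including the root, the total mass of its children. Put $\chi_v=1$ at internal nodes and $\chi_v=\sqrt{1+q^2}$ at leaves. Give the edge from $v$ to its child $u$ the weight
\begin{align*}
S_{vu}=\frac{q\,\chi_u}{1+q^2}\sqrt{N_u/N_v},
\end{align*}
and give all other edges weight zero.

Let $\varphi_v=\sqrt{N_v}/\chi_v$ on the tree. At an internal node $v$, the children together contribute $q\varphi_v/(1+q^2)$ to $(S\varphi)_v$. The parent, if there is one, contributes the same amount. At a leaf, the parent contributes $q\varphi_v$. The Schur test therefore gives $\|S\|\le2q/(1+q^2)$.

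Let $\psi_v=(1+q^2)q^{|v|}\varphi_v/\sqrt{N_o}$ on the tree, and $\psi_v=0$ elsewhere. By the same identities, at an internal node the children contribute $q^2\psi_v/(1+q^2)$ to $(S\psi)_v$, and the parent contributes $\psi_v/(1+q^2)$. At a leaf, the parent contributes $\psi_v$. Hence $(I-S)\psi=e_o$. All leaves have the same value
\begin{align*}
\gamma_j=\sqrt{(1+q^2)/N_o}\ge q^{2r}/\sqrt m .
\end{align*}
So \eqref{eq:response} holds, and Lemma \ref{lem:attack} with $s=\Delta q^{2r}/\sqrt m$ gives \eqref{eq:exp}.
\end{proof}

Spectral bounds alone therefore cannot decide whether size-free privacy is possible. Take the diffusion filter with $\rho=0.99$. Hexagonal lattices and complete binary trees have the same maximum degree, and the filter obeys the same spectral and Lipschitz bounds on both. Theorem \ref{th:main} applies to the lattices. On the trees, \eqref{eq:exp} diverges with $q=0.85$.

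\subsection{Long-Range Networks}
Next we let every pair of nodes be a candidate edge. The nodes are $\{1,\dots,N\}^D$, so $n=N^D$, and $d$ is the $\ell_\infty$ distance. For $u\ne v$, let $S_{uv}=\omega_{uv}d(u,v)^{-p}$, with secret symmetric weights $\omega_{uv}\in[0,1]$ and $\|S\|\le\rho$. Adjacent networks differ by at most $\Delta$ in one weight. The filter is $(I-S)^{-1}$.

\begin{theorem}\label{th:long}
The following hold with constants depending only on $D,p,\rho$.
\begin{enumerate}
\item[(i)] Let $p>D$, $0<\epsilon\le1$, $0<\delta<1$ and $0<\Delta\le c\epsilon/L$. Some mixer gives $(\epsilon,\delta)$-DP for every $T$ and every input, with $\MSE\le CL\Delta^2/\epsilon^2$.
\item[(ii)] Let $0<p<D$, $\Delta\le\rho/2$ and $n\ge C$. If a full-rank input law gives $(\epsilon,\delta)$-DP with $\delta\le1/8$, then $e^\epsilon\ge\Delta\sqrt n/(\ln n)^C$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
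Let $\{o,o'\}$ be the changed edge. Define
\begin{align*}
\Omega_j=\operatorname{diag}_v\big(\max\{1,2^{-j}d(o,v)\}^{p/2}\big),\qquad [X]_j=\|\Omega_jX\Omega_j\|_F .
\end{align*}

\emph{Locality.} We need a uniform resolvent estimate of the type in \cite{jaffard}. For $\Lambda\ge1$, put $b_v=\Lambda+d(o,v)$ and $\Omega=\operatorname{diag}(b_v^{p/2})$. Write $d=d(u,v)$. The $(u,v)$ entry of $\Omega S\Omega^{-1}-S$ has size at most
\begin{align*}
Cd^{-p}\min(1,d/\Lambda)\quad\text{if }0<d\le b_v,\qquad C(d\,b_v)^{-p/2}\quad\text{if }d>b_v .
\end{align*}
The first part has row and column sums at most $C\sum_{x\in\mathbb Z^D\setminus0}|x|^{-p}\min(1,|x|/\Lambda)$. The second has squared Frobenius norm at most $C\sum_{x\in\mathbb Z^D}(\Lambda+|x|)^{-p}$. Since $p>D$, both bounds tend to zero as $\Lambda\to\infty$. Fix $\Lambda$ so that $\|\Omega S\Omega^{-1}\|\le(1+\rho)/2$.

The Neumann series now gives $\|\Omega_0H(S)e_o\|\le C$. The same estimate centered at $o'$ gives $\|\Omega_0H(S)e_{o'}\|\le Cd(o,o')^{p/2}$. We have $R-I=(S-S')H(S)$, and the two nonzero entries of $S-S'$ have size at most $\Delta d(o,o')^{-p}$. Hence $[R-I]_0\le x_0:=C\Delta$.

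\emph{Construction.} Put $\alpha=(p-D)/6$ and
\begin{align*}
x_j&=2^{-(p/2-\alpha)j}x_0,&\epsilon_j&=(1-2^{-\alpha})2^{-\alpha j}\epsilon,\\
L_j&=\ln(10\cdot2^j/\delta),&\tau_j&=2x_j\sqrt{L_j}/\epsilon_j .
\end{align*}
Consider the $2^D$ tilings of $\mathbb Z^D$ by cubes of side $2^{j+4}$, with offsets in $\{0,2^{j+3}\}^D$. Each cube $\mathcal Q$ contains at most $m_j=2^{(j+4)D}$ nodes. On these nodes place an independent square matrix $G_{\mathcal Q}$ of standard Gaussians. Replace it by zero if its norm exceeds $2\sqrt{m_j}+\sqrt{2L_j}$. This happens with probability at most $e^{-L_j}$ \cite[Thm.~II.13]{ds}. Set $W_j=\tau_j\sum_{\mathcal Q}G_{\mathcal Q}$. The law of $W_j$ does not depend on $o$.

We apply Lemma \ref{lem:cascade} with $\mathcal X_j=\{X:[X]_j\le x_j\}$. The map $\Pi_j$ keeps the entries with both indices in $B(o,2^{j+1})$ and sets the others to zero.

\emph{Condition (a).} This ball lies in one of the cubes, and $\|\Pi_jX\|_F\le x_j$. For $\epsilon'<1$, Gaussian noise of standard deviation greater than $x\sqrt{2\ln(1.25/\delta')}/\epsilon'$ hides shifts of Euclidean norm at most $x$ with parameters $(\epsilon',\delta')$ \cite[Thm.~A.1]{dr}. Apply this to that cube with $\epsilon'=\epsilon_j$ and $\delta'=e^{-L_j}$. The replacement by zero adds at most $(1+e)e^{-L_j}$. So (a) holds with $\delta_j=5e^{-L_j}$, and $\sum_j\delta_j=\delta$.

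\emph{Condition (b).} On each cube, the diagonal of $\Omega_{j+1}$ varies by a factor of at most $3^p$. Each tiling contributes a block-diagonal matrix. So $W_j$ and $\Omega_{j+1}^{\pm1}W_j\Omega_{j+1}^{\mp1}$ have norm at most
\begin{align*}
w_j=2^D3^p\tau_j\big(2\sqrt{m_j}+\sqrt{2L_j}\big)\le C(j+1)2^{-\alpha j}Lx_0/\epsilon .
\end{align*}
Inside $B(o,2^{j+1})$, the diagonal of $\Omega_{j+1}$ equals $1$. Outside, it equals $2^{-p/2}$ times that of $\Omega_j$. Therefore $\Omega_{j+1}$ commutes with $\Pi_jX$, and $[X-\Pi_jX]_{j+1}\le2^{-p/2}x_j$. It follows that
\begin{align*}
[X^+]_{j+1}\le\frac{2^{-p/2}+w_j}{1-w_j-x_j}\,x_j\le x_{j+1},
\end{align*}
provided $c$ is small enough.

\emph{Error.} The law of each $G_{\mathcal Q}$ is invariant under sign changes of rows and of columns. So the entries of $W_j$ are centered and uncorrelated. We may take $\nu_j=2^Dm_j\tau_j^2$, and then $\sum_j\nu_j\le CL\Delta^2/\epsilon^2\le1$.
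\end{proof}

\begin{proof}[Proof of (ii)]
Take $m=\lfloor N/3\rfloor N^{D-1}\ge n/5$ disjoint triples $(o_i,a_i,b_i)$, by grouping consecutive nodes along the first coordinate. Fix $j$ and $\sigma$, and put $o=o_j$. The $t$-th closest of the nodes $o_i$ lies within distance $Ct^{1/D}$ of $o$.

Starting from $m-1$, iterate $x\mapsto\lceil x^{p/D}/4\rceil$ until reaching $1$. List the values as $1=n_0<\dots<n_k=m-1$. Then $n_{l-1}\le\min(n_l/2,n_l^{p/D})$. Hence $k\le C\ln\ln n$ and $n_0+\dots+n_l\le2n_l$.

Order the nodes $o_i$ by distance from $o$. Let $\mathcal A_0=\{o\},\mathcal A_1,\dots,\mathcal A_{k-1}$ be consecutive groups of sizes $n_0,\dots,n_{k-1}$. Let $\mathcal A_k$ be the set of selected nodes. Join every node of $\mathcal A_{l-1}$ to every node of $\mathcal A_l$ with the entry
\begin{align*}
S_{uv}=c_0(n_{l-1}n_l)^{-1/2}\le2c_0n_l^{-p/D}.
\end{align*}
These edges have length at most $Cn_l^{1/D}$. So a small constant $c_0\le\rho/4$ ensures $\omega_{uv}\le1$.

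On the span of the normalized indicators of the groups, $S$ is $c_0$ times the adjacency matrix of a path. On the orthogonal complement it is zero. Hence $\|S\|\le\rho/2$. The Neumann series gives \eqref{eq:response} with $\gamma_j\ge c_0^k/\sqrt m$. Lemma \ref{lem:attack} then gives $e^\epsilon\ge\Delta c_0^k\sqrt m/300$.
\end{proof}

\subsection{Notes on Filters with Memory}
Theorem \ref{th:main} also holds for the dynamical network $\bm y_t=S\bm y_{t-1}+\bm u_t$, with $\bm y_0=0$ and $\|S\|\le\rho<1$, if the mixer is a random causal filter.

Represent causal filters by block lower-triangular Toeplitz matrices. Index their coefficients by two nodes $u,v$ and a lag $l\ge0$. In the two norms and in $W_j$, use these indices and replace $d(u,v)$ by $d(u,v)+l$. The norm inequalities are unchanged. The coefficient of $R-I$ at lag $l\ge1$ is $(S-S')S^{l-1}$. So, with $\mu=\frac13\ln(1/\rho)$,
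\begin{align*}
|R-I|_\mu\le2\Delta\sum_{l\ge1}V(l)\rho^{l-1}e^{2\mu l}\le\kappa\Delta,\qquad \|H(S)\|_0\le\sum_{l\ge0}V(l)\rho^l\le\kappa .
\end{align*}
Summing over lags multiplies $Z(t_j)$ by at most $1+1/t_j\le2r_j$. Multiply $w_j$ and $K_j$ by this factor. Then $\beta_0$ remains finite, and the proofs of convergence, (a) and (b) apply as written.

The entries within each row of $W_j$ are still independent. So the recursion for $c_j$ in Lemma \ref{lem:cascade} still bounds the second moment of each coordinate of the input error. Minkowski's inequality and $\|H(S)\|_0\le\kappa$ give $\MSE\le C\Delta^2/\epsilon^2$. The same causal mixer works for every $T$.

\section{Analytical Evaluation}\label{sec:eval}
We compare the results with three benchmarks. The first two use the diffusion filter.

\emph{Mechanisms that know the network.} Let $\epsilon\le1$, $\delta\le\epsilon/10$ and $\Delta\le\rho\epsilon$. Put $k=\lfloor1/\epsilon\rfloor$. Compare $S=0$ with a single edge $\{u,v\}$ of weight $k\Delta$, under the single input $e_v$. The exact outputs at $u$ differ by at least $k\Delta$. If $\MSE\le(k\Delta)^2/40$, then thresholding at the midpoint errs with probability at most $0.1$ in each case. Applying the DP inequality $k$ times gives $0.9\le0.1e+ek\delta<0.6$, a contradiction. So every DP mechanism has
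\begin{align*}
\MSE\ge\Delta^2/(160\epsilon^2)
\end{align*}
on this input. Theorem \ref{th:main} thus releases all $nT$ outputs, without seeing $S$, at the order of error needed to release just one.

\emph{Gaussian inputs.} Let $\operatorname{vec}\hat U$ be Gaussian, with any mean and any invertible covariance $\Sigma$. Compare $S=0$ with a single edge of weight $\Delta\le\rho$. The smallest eigenvalue of $I_T\otimes R$ is $1-\Delta$, with multiplicity $T$. Let $\varsigma_i$ be the singular values of $\Sigma^{-1/2}(I_T\otimes R)\Sigma^{1/2}$. By Weyl's product inequality, the $T$ smallest have product at most $(1-\Delta)^T$. For the densities $f'$ of $R\hat U$ and $f$ of $\hat U$, we get
\begin{align*}
e^{-\epsilon/2}(1-\delta)\le\int\sqrt{ff'}\le\prod_i(\cosh\ln\varsigma_i)^{-1/2}\le(\cosh\Delta)^{-T/2}.
\end{align*}
The first step uses $\int\min(f',e^\epsilon f)\ge1-\delta$. The second is the Gaussian integral with its mean factor dropped, and the third uses convexity of $\ln\cosh$. Hence $\epsilon\ge T\ln\cosh\Delta+2\ln(1-\delta)$. No choice of invertible covariance gives privacy that is uniform in $T$.

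\emph{DC power flow.} With a uniform shunt $g>0$ at every bus and a bounded Laplacian $S$, the filter $(gI+S)^{-1}$ is regular. Theorem \ref{th:main} and Corollary \ref{cor:large} then apply on hosts of moderate growth.

Without shunts, $H(S)=S^{-1}$, where $S$ is the Laplacian with the slack bus removed. Regularity is lost, and so is size-free privacy. Let the host be the $3\times2m$ grid, with the slack bus in the bottom row. Admit all connected networks with weights in $\{0\}\cup[1,2]$, and let adjacency change one weight by at most $\Delta\le1$. Pair up the middle row.

Given $j$ and $\sigma$, form a unit-weight spanning tree from the paths along the top and bottom rows. Attach $a_j$ to both rows, the selected nodes to the top row, and the other middle nodes to the bottom row. Let $o$ be the top neighbor of $a_j$, and put $b=e_o-e_{a_j}$. Since $\{o,a_j\}$ is a bridge, $S^{-1}b=\bm1_{\rm top}+\bm1_\sigma$. Raising its weight by $\Delta$ gives
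\begin{align*}
R=I+\Delta\,b\,(\bm1_{\rm top}+\bm1_\sigma)^\top .
\end{align*}
This satisfies \eqref{eq:switch} with $s_j=\Delta$. So every full-rank load distribution has $e^\epsilon\ge\Delta m/300$ when $\delta\le1/8$.

\section{Conclusion}
Input randomization can protect a GSO uniformly in the network size and the horizon when the filter is regular and the candidate edges have moderate volume growth. For small edge changes it does so at the optimal order of error. For the diffusion filter, no full-rank input distribution achieves this under exponential growth with sufficiently strong coupling, or under long-range couplings with $p<D$.

We have not settled subexponential growth that violates \eqref{eq:growth}, such as $\exp(r/\ln r)$, nor the critical exponent $p=D$. The constants are not optimized, and the nonlinear AC model is not covered.

\begin{thebibliography}{99}
\bibitem{ljung} L. Ljung, \emph{System Identification: Theory for the User}, Prentice Hall, 1987.
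\bibitem{segarra} S. Segarra, A. G. Marques, G. Mateos, and A. Ribeiro, ``Network topology inference from spectral templates,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol. 3, pp. 467--483, 2017.
\bibitem{dr} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol. 9, pp. 211--407, 2014.
\bibitem{source} A. Campbell, A. Scaglione, H. Liu, V. Elvira, S. Peisert, and D. Arnold, ``Differential privacy of network parameters from a system identification perspective,'' arXiv:2509.20460, 2025.
\bibitem{ac1} A. Campbell, C. Zhang, A. Scaglione, E. Kerr, M. Chesler, and S. Peisert, ``Differentially private synthetic voltage phasor release for distribution grids,'' arXiv:2605.02390, 2026.
\bibitem{ac2} A. Campbell, C. Zhang, A. Scaglione, and S. Peisert, ``Differentially private synthetic voltage phasor release via power-flow propagation of loads,'' arXiv:2612.17654, 2026.
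\bibitem{bottegal} G. Bottegal, F. Farokhi, and I. Shames, ``Preserving privacy of finite impulse response systems,'' arXiv:1706.01587, 2017.
\bibitem{fioretto} F. Fioretto, T. W. K. Mak, and P. Van Hentenryck, ``Differential privacy for power grid obfuscation,'' \emph{IEEE Trans. Smart Grid}, vol. 11, pp. 1356--1366, 2020.
\bibitem{wu} S. Wu and V. Dvorkin, ``Differentially private obfuscation of power grid dynamics,'' arXiv:2605.24725, 2026.
\bibitem{li} Y. Li, J. He, J. M. Hendrickx, and D. V. Dimarogonas, ``Preserving topology privacy of network systems by feedback: Conditions and distributed design,'' arXiv:2605.15743, 2026.
\bibitem{blocki} J. Blocki, A. Blum, A. Datta, and O. Sheffet, ``The Johnson--Lindenstrauss transform itself preserves differential privacy,'' in \emph{Proc. FOCS}, 2012.
\bibitem{moser} J. Moser, ``A rapidly convergent iteration method and non-linear partial differential equations I,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol. 20, 1966.
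\bibitem{brjuno} A. D. Brjuno, ``Analytical form of differential equations,'' \emph{Trans. Moscow Math. Soc.}, vol. 25, 1971.
\bibitem{russmann} H. R\"ussmann, ``On the one-dimensional Schr\"odinger equation with a quasi-periodic potential,'' \emph{Ann. New York Acad. Sci.}, vol. 357, 1980.
\bibitem{tracing} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, ``Robust traceability from trace amounts,'' in \emph{Proc. FOCS}, 2015.
\bibitem{sealfon} A. Sealfon, ``Shortest paths and distances with differential privacy,'' in \emph{Proc. PODS}, 2016.
\bibitem{benzi} M. Benzi and G. H. Golub, ``Bounds for the entries of matrix functions with applications to preconditioning,'' \emph{BIT}, vol. 39, 1999.
\bibitem{trefethen} L. N. Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM, 2013.
\bibitem{geng} Q. Geng, W. Ding, R. Guo, and S. Kumar, ``Tight analysis of privacy and utility tradeoff in approximate differential privacy,'' in \emph{Proc. AISTATS}, 2020.
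\bibitem{jaffard} S. Jaffard, ``Propri\'et\'es des matrices `bien localis\'ees' pr\`es de leur diagonale et quelques applications,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol. 7, 1990.
\bibitem{ds} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, North-Holland, 2001.
\end{thebibliography}

\end{document}
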